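# Score-Based Causal Discovery with Arbitrary Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based methods for linear Gaussian models with latent variables return a graph with the same equality constraints as the true one. What this implies about the graph itself has been understood mainly under structural assumptions on the latent variables, such as pure children or pervasive effects. We show that all but a bounded part of the structure among the measured variables is identified without them. Consider DAGs in which each measured variable has boundedly many measured neighbors, while $n$ latent variables have arbitrary parents and children. For almost all parameters, the graph with the best BIC score asymptotically has the true skeleton and v-structures on all but $O(n^2)$ measured variables, however many there are. If latent variables have boundedly many measured parents, the bound is $O(n)$, which is optimal. In that case, every latent variable whose Markov blanket differs enough from the others is also recovered, together with all d-separations among such variables. For distribution equivalent graphs, we obtain the bound $O(n)$ with no restriction on the latent variables. For $n=0$, these results give the necessity of the Verma–Pearl conditions.

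## 1. Introduction

Causal discovery rests on knowing which graphs the data can tell apart. When all variables are measured, two DAGs are indistinguishable exactly when they share their skeleton and v-structures (Verma & Pearl, 1990). In practice, traits behind questionnaire items or regulators behind expression levels go unmeasured, and little is known about how they attach to the measured variables.

FCI (Spirtes et al., 2001) makes no assumption about such variables, but uses only conditional independence. A single latent parent of all measured variables leaves it with no information.

Linear models carry more information. Rank-based methods recover latent structures that have enough pure children (Silva et al., 2006; Huang et al., 2022; Dong et al., 2024). Sparse plus low-rank methods remove latent variables whose effects are spread widely (Chandrasekaran et al., 2012; Frot et al., 2019). For bow-free mixed graphs, distribution equivalence forces equal skeletons and v-structures (Nowzohour et al., 2017). With non-Gaussian noise, identifiability (Adams et al., 2021) and equivalence (Dai et al., 2026) have been characterized for arbitrary latent structures. These last results start from the mixing matrix, which a Gaussian distribution does not determine.

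For Gaussian data, Ng et al. (2024) showed that a score which minimizes the degrees of freedom finds a graph algebraically equivalent to the truth. They turned this into a graphical guarantee under two structural assumptions. Dong et al. (2026) extended the first result to general partially observed DAGs. They also argued that algebraic equivalence says little about the graph unless further assumptions are made. Other recent work treats feedback with exogenous confounders (Khorasani et al., 2026) and sparsest mixed-graph representations (Asiaee et al., 2026). We ask what the score identifies when the latent variables are unrestricted. To our knowledge, we give the first bounds on the unidentified part of the graph that do not grow with the number of measured variables.

**Contributions.** Let $n$ bound the number of latent variables, and let $d$ bound the degree among measured variables.

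- Distribution equivalent DAGs have the same skeleton and v-structures outside $6(2d+1)n$ measured variables. Their latent variables can be paired so that paired ones have nearly the same measured children (Theorem 1).
- The agreement among measured variables persists, with a bound independent of their number, under the weaker equivalence that a score delivers (Theorem 2 and Corollary 1). This is our main result.
- If latent variables have at most $d$ measured parents, we recover each sufficiently distinct latent variable, however poorly the others are measured (Theorem 3). We also bound the errors in the measurement edges and determine the degrees of freedom up to an additive $O(n^2)$ for fixed $d$ (Theorem 4 and Proposition 3).
- The bounds that are linear in $n$ are optimal in $n$ (Proposition 4).

**Notations.** We identify a vertex with its random variable. The *family* of $v$ is $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$. We write $\mathcal G[S]$ for the subgraph induced on $S$, and $|\mathcal G|$ for the number of edges. For a latent variable $\ell$, $\mathrm{Ch}(\ell)$ is its set of *measured* children. Its *measured* Markov blanket $\mathrm{Mb}(\ell)$ consists of the measured variables that share a family with it.

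## 2. Latent Variable Causal Models

### 2.1. Preliminaries and Problem Setting

Let $\mathcal G$ be a DAG on $V=X\cup L$, where the $m$ variables in $X$ are measured and those in $L$ are latent. The variables satisfy

$$v=\sum_{u\in \mathrm{Pa}(v)}F_{vu}\,u+E_v ,\tag{1}$$

with independent noise terms $E_v\sim N(0,\omega_v)$ and $\omega_v>0$. Edge coefficients may be zero. The parameters $(F,\omega)$ are *generic* if they are algebraically independent over $\mathbb Q$. Almost all parameters are generic, and generic parameters are faithful to $\mathcal G$.

**Definition 1 (Graph classes).** The class $\mathbb G(n,d)$ consists of the DAGs with at most $n$ latent variables in which each measured variable has at most $d$ measured neighbors. A latent variable is *heavy* if it has more than $d$ measured parents. The graphs with no heavy latent variable form $\mathbb G_0(n,d)$.

The class $\mathbb G(n,d)$ places no restriction on edges with a latent endpoint. The model class of Ng et al. (2024), before either of their structural assumptions is imposed, is $\bigcup_n\mathbb G_0(n,0)$.

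### 2.2. Formulation of the Precision Matrix

Let $c_w=e_w-\sum_u F_{wu}e_u$, a vector supported on $\mathrm{Fa}(w)$. The precision matrix of $V$ is

$$K=\sum_{w\in V}\omega_w^{-1}c_wc_w^\top .\tag{2}$$

For $A\subseteq V$ and $U=V\setminus A$, the precision matrix of $A$ is the Schur complement $K_{AA}-K_{AU}K_{UU}^{-1}K_{UA}$.

## 3. Score-Based Identification up to Quasi Equivalence

### 3.1. Distribution Sets and Equivalence

Let $\mathcal M(\mathcal G)$ be the set of covariance matrices of $X$ that $\mathcal G$ generates, and let $\dim(\mathcal G)$ be its dimension. The next definition follows Nowzohour et al. (2017) and Ghassami et al. (2020).

**Definition 2 (Equivalence).** DAGs $\mathcal G$ and $\mathcal H$ with the same measured variables are *distribution equivalent* if $\mathcal M(\mathcal G)$ and $\mathcal M(\mathcal H)$ have the same Euclidean closure. They are *quasi equivalent* if

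$$\dim\big(\mathcal M(\mathcal G)\cap\mathcal M(\mathcal H)\big)=\dim(\mathcal G)=\dim(\mathcal H).$$

Distribution equivalence implies quasi equivalence, which implies algebraic equivalence. Two DAGs are quasi equivalent exactly when they have generic parameters that generate the same covariance matrix (Appendix A.1).

### 3.2. Consistency of the BIC Score

Given $T$ i.i.d. samples with empirical covariance matrix $\hat\Sigma$, let

$$\mathrm{score}_{\rm BIC}(\mathcal G)=\inf_{\Sigma\in\mathcal M(\mathcal G)}\frac T2\Big(\operatorname{tr}(\hat\Sigma\Sigma^{-1})+\log\det\Sigma\Big)+\frac{\log T}{2}\dim(\mathcal G).$$

**Proposition 1 (Quasi equivalence).** *Suppose that the true DAG $\mathcal G^*$ has generic parameters and belongs to a finite class $\mathbb G$. With probability tending to one, every minimizer of $\mathrm{score}_{\rm BIC}$ over $\mathbb G$ has generic parameters that generate the true covariance matrix. In particular, it is quasi equivalent to $\mathcal G^*$.*

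The proof, in Appendix A.1, is the usual comparison of penalized likelihoods. The remaining task is to find what equivalent graphs have in common.

## 4. Structures with Arbitrary Latent Variables

Latent variables change the precision matrix of $X$ by a term of low rank. This fact alone does not limit how much of the graph they can obscure.

**Example 1.** Consider the DAG with edges $b_{i-1}\to b_i\leftarrow a_i$ for $i=1,\dots,N$, and the DAG with edges $b_i\to b_{i-1}\leftarrow a_i$. They have the same families, except that $\{b_0\}$ is replaced by $\{b_N\}$. By (2), their precision matrices can be made to differ in only two diagonal entries. Yet their skeletons differ in $2N$ edges.

### 4.1. Identifying Structures from Distribution Sets

**Theorem 1 (Distribution equivalence).** *Let $\mathcal G$ and $\mathcal H$ be distribution equivalent. Suppose that each has at most $n$ latent variables, and that each measured variable has at most $d$ measured parents in each graph.*

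1. *There is a set $Z$ with $|Z|\le 6(2d+1)n$ such that $\mathcal G[X\setminus Z]$ and $\mathcal H[X\setminus Z]$ have the same skeleton and v-structures.*
2. *After isolated latent variables are added so that both graphs have $n$, there is a bijection $\pi$ between their latent variables such that, for every $\ell$,*
$$|\mathrm{Ch}_{\mathcal G}(\ell)\,\triangle\,\mathrm{Ch}_{\mathcal H}(\pi\ell)|\le 8n(2dn+1).$$

The proof is in Appendix A.3. As in Nowzohour et al. (2017), we set most coefficients of one graph to zero. We then show that the other graph needs a separate latent variable for each of many remaining discrepancies.

### 4.2. Identifying Structures from One Distribution

Quasi equivalent graphs need not share such special distributions, so a score requires a different argument.

Fix a topological order $\prec$ of $\mathcal G$. Say that two vertices are *joined at $v$* if both lie in the family of some $w\preceq v$.

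**Definition 3 (Probe system).** Let $u\prec v$ be measured variables with $u\notin\mathrm{Pa}(v)$. A *probe system* for $(u,v)$ consists of a set $W$ of latent variables and three disjoint sets $I_1,I_2,I_3$ of measured variables that precede $v$ and differ from $u$. With $I_*=I_1\cup I_2\cup I_3$, we require:

- (P1) no two elements of $I_*\cup\{u,v\}$ are joined at $v$;
- (P2) every latent variable joined at $v$ to an element of $I_*\cup\{v\}$ lies in $W$;
- (P3) each $I_a$ has a perfect matching with $W$ along pairs joined at $v$.

Let $Z(\mathcal G)$ be the set of measured $v$ for which some such pair $(u,v)$ has no probe system.

If $v$ has no latent parent, the empty system works. Otherwise the probes stand in for $W$, much as disjoint sets of indicators do in Anderson and Rubin (1956). We do not assume that probes exist. The next result shows that they can be missing for only a few variables.

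**Proposition 2 (Few exceptions).** *If $\mathcal G\in\mathbb G(n,d)$ has $q$ heavy latent variables, then $|Z(\mathcal G)|\le 12(d+1)^2(q+1)n$.*

**Theorem 2 (Quasi equivalence).** *Let $\mathcal G$ and $\mathcal H$ be any quasi equivalent DAGs.*

1. *Measured variables outside $Z(\mathcal G)$ that are nonadjacent in $\mathcal G$ are nonadjacent in $\mathcal H$.*
2. *The subgraphs of $\mathcal G$ and $\mathcal H$ induced on $X\setminus(Z(\mathcal G)\cup Z(\mathcal H))$ have the same skeleton and v-structures.*

The proofs are in Appendices A.4 and A.5. The main step uses signs. Marginalizing a latent variable subtracts a positive semidefinite term from a precision matrix, while each structural equation adds one. Three sets of probes prevent one kind of term from imitating the other, which rules out the behavior of Example 1.

**Remark 1.** The set $Z(\mathcal G)$ depends only on $\mathcal G$ and its order, so part 1 can be read off an estimated graph. Quasi equivalence also survives marginalization. A few measured variables of high degree can therefore be handled by counting them as latent.

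## 5. Recovering the Latent Variables

We now work in $\mathbb G_0(n,d)$ and put $\kappa=6(d+1)^2n$. The proofs for this section are in Appendices A.6 and A.7.

### 5.1. Causal Relations among Latent Variables

**Definition 4 (Separated latent variable).** A latent variable $\ell$ is *separated* if $|\mathrm{Mb}(\ell)|>\kappa$ and $|\mathrm{Mb}(\ell)\setminus\mathrm{Mb}(\ell')|>\kappa$ for every other latent variable $\ell'$.

**Theorem 3 (Recovery).** *Let $\mathcal G,\mathcal H\in\mathbb G_0(n,d)$ have generic parameters that generate the same covariance matrix. Let $L^{\rm sep}$ be the set of separated latent variables of $\mathcal G$. There are an injection $\pi$ from $L^{\rm sep}$ to the latent variables of $\mathcal H$ and nonzero constants $s_\ell$ such that*

$$\big(X,(\ell)_{\ell\in L^{\rm sep}}\big)\ \overset d=\ \big(X,(s_\ell\,\pi\ell)_{\ell\in L^{\rm sep}}\big).$$

*Consequently, the two graphs have the same d-separations among these variables.*

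Thus the separated latent variables are as informative as if they had been measured. The other latent variables may be arbitrary, and no pure children are needed. If all latent variables of $\mathcal G$ are separated and $\mathcal H$ has no additional ones, the two DAGs are Markov equivalent.

### 5.2. Measurement Edges and Degrees of Freedom

**Theorem 4 (Measurement edges).** *Let $\mathcal G,\mathcal H\in\mathbb G_0(n,d)$ be quasi equivalent, and pad both to $n$ latent variables. There is a bijection $\pi$ such that $\mathrm{Ch}_{\mathcal G}(\ell)$ and $\mathrm{Ch}_{\mathcal H}(\pi\ell)$ differ in at most $8(d+1)^2n$ variables for every $\ell$, not counting ancestors of latent variables in either graph.*

In the model class of Ng et al. (2024), no measured variable is such an ancestor. There, the measured children of every latent variable are identified up to $8n$ errors, with no structural assumption.

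**Proposition 3 (Degrees of freedom).** *For $\mathcal G\in\mathbb G_0(n,d)$,*
$$|\mathcal G|+m-\kappa(n+d+1)\le\dim(\mathcal G)\le|\mathcal G|+m .$$

A deficit of $n(n-1)/2$ does occur (Ng et al., 2024), so the order $n^2$ is correct.

## 6. Correctness and Optimality

Propositions 1 and 2 and Theorems 2–4 give the guarantee for score-based search.

**Corollary 1 (Correctness).** *Let $\mathcal G^*\in\mathbb G(n,d)$ have generic parameters, and let $\hat{\mathcal G}$ minimize the BIC score over $\mathbb G(n,d)$. With probability tending to one, $\hat{\mathcal G}$ and $\mathcal G^*$ have the same skeleton and v-structures on all but $24(d+1)^2n(n+1)$ measured variables.*

*If $\mathbb G_0(n,d)$ replaces $\mathbb G(n,d)$ throughout, the bound is $24(d+1)^2n$, and Theorems 3 and 4 apply to $\mathcal G^*$ and $\hat{\mathcal G}$.*

Exceptions cannot be avoided.

**Proposition 4 (Lower bounds).**

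1. *For $n,d\ge1$, there are quasi equivalent graphs in $\mathbb G_0(n,d)$ whose skeletons differ in $n\lceil d/2\rceil$ vertex-disjoint measured edges. For $d=1$, they are distribution equivalent.*
2. *For $n\ge2$ and $m\ge n(n-1)$, there are distribution equivalent $\mathcal G,\mathcal H\in\mathbb G_0(n,0)$ with $n$ latent variables each, whose latent DAGs are complete and empty, respectively. They satisfy $|\mathrm{Mb}_{\mathcal G}(\ell)\setminus\mathrm{Mb}_{\mathcal G}(\ell')|=n-1$ for all $\ell\ne\ell'$. Under every pairing of latent variables, each pair of child sets differs in $n-1$ variables.*

The proof is in Appendix A.8. Part 2 shows that the order in $n$ cannot be improved in Definition 4 or Theorem 4.

## 7. Conclusion and Discussion

In a sparse linear Gaussian system, a few latent variables can obscure the relations of only a few measured variables, wherever those latent variables sit.

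Our results leave the exceptional part unclassified, and they are informative when $m$ is large relative to the bounds. They therefore complement pure-child conditions, which allow $n$ to be proportional to $m$. Corollary 1 concerns a global minimizer in the large sample limit, and we do not address search time or sample size. It remains open whether the factor $q+1$ in Proposition 2 can be avoided, and whether the bounds for quasi equivalence hold when only in-degrees are bounded.

# Supplementary Material

## A. Proofs

### A.1. Generic Parameters and Proof of Proposition 1

We use three standard facts of real algebraic geometry (see Bochnak et al., 1998, for background).

- The dimension of a semialgebraic set defined over $\mathbb Q$ is the largest transcendence degree of its points.
- The points added by taking the closure of a semialgebraic set form a set of smaller dimension.
- For a polynomial map over $\mathbb Q$ on an open semialgebraic set, the dimension of the image is the maximal Jacobian rank. It also equals the transcendence degree of the image of a generic point.

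**Lemma 1.** *Let $\mathcal H$ have $p$ parameters, and let $\Sigma\in\overline{\mathcal M(\mathcal H)}$ have transcendence degree $e=\dim(\mathcal H)$. Let $\mathbb K\subset\mathbb R$ be a countable field containing the entries of $\Sigma$. Then $\Sigma$ is generated by generic parameters of $\mathcal H$ whose transcendence degree over $\mathbb K$ is at least $p-e$.*

*Proof.* The parameters at which the Jacobian has rank $e$ form a dense open set. Its image is dense in $\mathcal M(\mathcal H)$, so it misses only a subset of $\overline{\mathcal M(\mathcal H)}$ of dimension less than $e$. Hence the image contains $\Sigma$.

Near a preimage in this open set, the fiber over $\Sigma$ is a manifold on which some $p-e$ parameters are local coordinates. Choose their values algebraically independent over $\mathbb K$. The field generated by the resulting point contains these values and the entries of $\Sigma$. Its transcendence degree over $\mathbb Q$ is therefore $p$. ∎

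If two DAGs are quasi equivalent, apply Lemma 1 to a point of maximal transcendence degree in the intersection of their distribution sets. This gives generic parameters with a common covariance matrix. The converse follows from the first and third facts.

*Proof of Proposition 1.* Let $\Sigma^*$ be the true covariance matrix. Put $f(\Sigma,\hat\Sigma)=\sum_j(\mu_j-\log\mu_j-1)$, where the $\mu_j$ are the eigenvalues of $\hat\Sigma\Sigma^{-1}$. Up to a term common to all graphs, the likelihood part of the score is $\frac T2\inf_{\Sigma\in\mathcal M(\mathcal G)}f(\Sigma,\hat\Sigma)$.

If $\Sigma^*\in\overline{\mathcal M(\mathcal G)}$, this quantity lies between $0$ and $\frac T2f(\Sigma^*,\hat\Sigma)=O_P(1)$. Otherwise it grows linearly in $T$, because $f(\Sigma_k,\hat\Sigma_k)\to0$ and $\hat\Sigma_k\to\Sigma^*$ force $\Sigma_k\to\Sigma^*$.

So, with probability tending to one, every minimizer has $\Sigma^*\in\overline{\mathcal M(\mathcal G)}$ and $\dim(\mathcal G)\le\dim(\mathcal G^*)$. Since $\Sigma^*$ has transcendence degree $\dim(\mathcal G^*)$, the dimensions are equal. Now apply Lemma 1. ∎

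### A.2. Two Combinatorial Facts

If a digraph has out-degrees at most $D$, every subgraph has a vertex of total degree at most $2D$. Greedy coloring then gives an independent set containing at least a fraction $1/(2D+1)$ of the vertices. We call this *thinning*.

The next lemma is an approximate analogue of the uniqueness of maximal presentations of transversal matroids (Bondy, 1972).

**Lemma 2.** *Let $(A_j)_{j\le n}$ and $(B_j)_{j\le n}$ be lists of subsets of a finite set $D$, and let $c$ be a positive integer. Call $Y\subseteq D$ rich if, within each list, the sets that meet $Y$ have pairwise disjoint $c$-element subsets in $Y$. Suppose that every rich set meets equally many sets from the two lists. Then, after reordering, $|A_j\triangle B_j|\le4cn$ for all $j$.*

*Proof.* Let $\nu(U)$ count the $2n$ sets that are contained in $U$. The function $\phi(U)=c\,\nu(U)-|U|$ is supermodular. Hence it has a largest maximizer $\bar A$ among the supersets of any $A$, and $|\bar A\setminus A|\le2cn$.

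Call $U$ closed if $\bar U=U$. Each $\bar A$ is closed. If $A\subseteq U$ and $U$ is closed, then
$$\phi(\bar A\cup U)\ge\phi(U)+\phi(\bar A)-\phi(\bar A\cap U)\ge\phi(U),$$
so $\bar A\subseteq U$.

Let $U$ be closed. Any $t\ge1$ of the sets not contained in $U$ together have more than $ct$ elements outside $U$. By Hall's theorem, $D\setminus U$ is rich. Thus $U$ contains equally many sets from the two lists.

Induction over closed sets now shows that equally many sets from the two lists have closure exactly $U$. Pair these sets. Each differs from $U$ in at most $2cn$ elements. ∎

### A.3. Proof of Theorem 1

**Lemma 3.** *Let $\Sigma_0\in\overline{\mathcal M(\mathcal G)}$ be positive definite and block diagonal. Let $S_1,\dots,S_r$ be distinct blocks, and let $u_t\prec v_t$ belong to $S_t$. Suppose that:*

- *under $\Sigma_0$, the variables $u_t$ and $v_t$ have nonzero partial covariance given $\mathrm{Pa}(v_t)\cap S_t$;*
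- *$v_t$ has no parent in $S_s$ for $s\ne t$.*

*Then $v_1,\dots,v_r$ together have at least $r$ latent parents.*

*Proof.* Assume $v_1\prec\dots\prec v_r$, and let $\rho$ be the number of their latent parents. Take parameters of $\mathcal G$ whose covariance matrices tend to $\Sigma_0$. Let $Q_t=\mathrm{Pa}(v_t)\cap X$ and $Q=\bigcup_tQ_t$. For each parameter value, define three regression residuals: $\eta_t$ of $v_t$ on $Q_t$, $y_t$ of $u_t$ on $Q_t$, and $\tilde y_t$ of $u_t$ on $Q$.

Put $\xi_t=\eta_t-E_{v_t}$. It is a linear combination of the parents of $v_t$, and hence uncorrelated with $E_{v_t}$. Thus $\operatorname{Var}\xi_t\le\operatorname{Var}v_t$ stays bounded. Since each $\tilde y_s$ is uncorrelated with $Q$, the bounded matrix
$$N_{ts}=\operatorname{Cov}(\xi_t,\tilde y_s)$$
has rank at most $\rho$.

We have $Q\cap S_s=Q_s\cap S_s$, so $\operatorname{Var}(y_s-\tilde y_s)\to0$. For $s\le t$, the residual $y_s$ involves only predecessors of $v_t$, so it is uncorrelated with $E_{v_t}$. Therefore
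$$N_{ts}=\operatorname{Cov}(\eta_t,y_s)+o(1)\qquad(s\le t).$$
This tends to zero for $s<t$ and to a nonzero number for $s=t$. A subsequence of the matrices $N$ thus converges to a nonsingular triangular matrix. Hence $\rho\ge r$. ∎

*Proof of part 1.* Take a maximal collection of disjoint sets $S\subseteq X$, each of size at most three, on which $\mathcal G[S]$ and $\mathcal H[S]$ are not Markov equivalent. Let $Z$ be their union. By maximality, skeletons and v-structures agree outside $Z$.

For each such $S$, one of the two induced graphs generates a covariance matrix that the other does not. Suppose that this graph is $\mathcal H[S]$ for $k$ of the sets. Place those $k$ matrices on the diagonal, with an identity matrix on the remaining variables. The result $\Sigma_0$ lies in $\mathcal M(\mathcal H)$, and hence in $\overline{\mathcal M(\mathcal G)}$.

Each of the $k$ blocks violates the ordered Markov property of $\mathcal G[S]$. So it contains a pair $u_t\prec v_t$ satisfying the first condition of Lemma 3. Draw an arc $t\to s$ when $v_t$ has a parent in $S_s$ and $s\ne t$. Thinning gives at least $k/(2d+1)$ blocks that also satisfy the second condition. Thus $k\le(2d+1)n$. Exchanging the graphs bounds the number of remaining sets, so $|Z|\le6(2d+1)n$. ∎

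*Proof of part 2.* We apply Lemma 2 to the child sets, with $c=4dn+2$. Let $Y$ be rich and meet $r$ child sets of $\mathcal H$. From each of the corresponding disjoint $c$-element sets, choose two elements at random.

The union of these $c$-element sets spans at most $drc$ edges of $\mathcal G$. Each edge has both ends chosen with probability at most $4/c^2$. Since $4dr/c<1$, some choice spans no edge of $\mathcal G$.

In $\mathcal H$, give coefficient one to the edges from each of the $r$ latent variables to its chosen pair, and zero to all other edges. Lemma 3 applies to the resulting covariance matrix, with the pairs as blocks. Hence $Y$ meets at least $r$ child sets of $\mathcal G$. By symmetry the two counts are equal, and Lemma 2 gives the bound $4cn=8n(2dn+1)$. ∎

### A.4. Proof of Proposition 2

For measured $i$, let $N[i]$ be the set of measured variables that share with $i$ the family of a measured variable. This relation is symmetric, $i\in N[i]$, and $|N[i]|\le1+d+d(d-1)=d^2+1$.

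Set aside the at most $nd$ measured parents of latent variables that are not heavy. The heavy latent variables cut the order into at most $q+1$ intervals. Fix one interval, and suppose that it contains $k$ remaining elements of $Z(\mathcal G)$. For each such $v$, choose $u_v$ so that $(u_v,v)$ has no probe system.

Draw an arc from $v$ to every other such element in $N[v]\cup N[u_v]$. Out-degrees are at most $2d^2+1$, so thinning gives an independent set $P$ with $|P|\ge k/(4d^2+3)$.

If $i\preceq v$ are in $P$, then $i$ has no latent child preceding $v$. So any measured variable joined to $i$ at $v$ lies in $N[i]$. Also, $u_v$ and $v$ are not joined at $v$, since $u_v\notin\mathrm{Fa}(v)$. Therefore (P1) holds for $(u_v,v)$ whenever the probes are earlier elements of $P$, and these all differ from $u_v$.

We claim that $|P|\le3n$. For $v\in P$, form the bipartite graph $\mathcal B_v$ between $\{i\in P:i\preceq v\}$ and the latent variables, whose edges are the pairs joined at $v$. An *assignment* sends some of the measured vertices to neighbors, using each latent variable at most three times.

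The graphs $\mathcal B_v$ increase with $v$. Suppose that, for each $v$, every maximum assignment in $\mathcal B_v$ uses $v$. Then the maximum size increases at every element of $P$, and so $|P|\le3n$.

Otherwise, some maximum assignment in some $\mathcal B_v$ omits $v$. Let $W$ be the set of latent variables reachable from $v$ by alternating paths. Each is used three times, since there is no augmenting path. Moreover, $W$ contains all neighbors of $v$ and of the vertices assigned to $W$. Distribute the three vertices assigned to each latent variable in $W$ among $I_1,I_2,I_3$. Then (P2) and (P3) hold, contradicting the choice of $u_v$.

Summing over the intervals gives
$$|Z(\mathcal G)|\le nd+3n(4d^2+3)(q+1)\le12(d+1)^2(q+1)n.\qquad∎$$

### A.5. Proof of Theorem 2

Say that $E\subseteq V$ *links* sets $P$ and $Q$ if there are bijections $E\to P$ and $E\to Q$ that both send each $w$ into $\mathrm{Fa}(w)$. The next lemma is the Cauchy–Binet argument behind trek separation (Sullivant et al., 2010), applied to precision matrices.

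**Lemma 4.** *Let the parameters be generic, let $E_0\subseteq V$, and let $|P|=|Q|$. The $(P,Q)$ minor of $\sum_{w\in E_0}\omega_w^{-1}c_wc_w^\top$ is nonzero if and only if a subset of $E_0$ links $P$ and $Q$.*

*Proof.* Let $C$ have rows $c_w^\top$. The minor equals
$$\sum_{E\subseteq E_0,\ |E|=|P|}\det C_{EP}\,\det C_{EQ}\prod_{w\in E}\omega_w^{-1}.$$
Terms with different $E$ cannot cancel. Each row of $C$ has one entry equal to $1$, and its other nonzero entries are distinct parameters. Hence different bijections $E\to P$ give different monomials in $\det C_{EP}$, and likewise for $Q$. ∎

**Lemma 5 (Removing one equation).** *Let $\mathcal H$ have generic parameters. Let $w\in A\subseteq X$, and let $\Theta$ be the precision matrix of $A$. There is a real vector $z$ such that*
$$\operatorname{rank}\Theta_{I\cup\{u\},\,J\cup\{v\}}\ \ge\ 1+\operatorname{rank}(\Theta-zz^\top)_{IJ}$$
*for all $u,v\in\mathrm{Fa}_{\mathcal H}(w)\cap A$, $I\subseteq A\setminus\{u\}$, and $J\subseteq A\setminus\{v\}$.*

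*Proof.* Let $U=V\setminus A$, $a=c_w/\sqrt{\omega_w}$, and $K^-=K-aa^\top$. The matrix $K^-_{UU}$ is positive definite, because $w\notin U$ and $C_{UU}$ is unitriangular. By the Sherman–Morrison formula, the Schur complement of $K^-_{UU}$ in $K^-$ is $\Theta-zz^\top$, where
$$z=\frac{a_A-K^-_{AU}(K^-_{UU})^{-1}a_U}{\sqrt{1+a_U^\top(K^-_{UU})^{-1}a_U}} .$$

Take a largest nonzero minor of $(\Theta-zz^\top)_{IJ}$, possibly empty, with rows $I'$ and columns $J'$. Then the $(I'\cup U,J'\cup U)$ minor of $K^-$ is nonzero. By Lemma 4, a set $E$ not containing $w$ links these two sets.

Now $E\cup\{w\}$ links $I'\cup\{u\}\cup U$ and $J'\cup\{v\}\cup U$. The corresponding minor of $K$ is therefore nonzero. So is the $(I'\cup\{u\},J'\cup\{v\})$ minor of $\Theta$. ∎

**Lemma 6 (Probes exclude edges).** *Let $\mathcal G$ and $\mathcal H$ be quasi equivalent, and let $\prec$ be the order of $\mathcal G$. If $(u,v)$ has a probe system in $\mathcal G$, then no measured $w\preceq v$ has $u,v\in\mathrm{Fa}_{\mathcal H}(w)$.*

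*Proof.* Choose generic parameters of both graphs with the same covariance matrix. Let $A=\{i\in X:i\preceq v\}$, and let $\Theta$ be the common precision matrix of $A$.

We first compute in $\mathcal G$. The vertices up to $v$ follow the model of their induced subgraph. Let $K$ be their precision matrix, and let $\Lambda$ be the latent variables among them. With $g_i=K_{\Lambda\Lambda}^{-1/2}K_{\Lambda i}$, we have $\Theta_{ij}=K_{ij}-\langle g_i,g_j\rangle$. By (P1),

$$\Theta_{ij}=-\langle g_i,g_j\rangle\qquad\text{for distinct }i,j\in I_*\cup\{u,v\}.\tag{3}$$

Put $r=|W|$ and $\mathcal W=K_{\Lambda\Lambda}^{-1/2}\mathbb R^W$. By (P2), $g_j\in\mathcal W$ for $j\in I_*\cup\{v\}$. Thus, for all disjoint $I,J\subseteq I_*$,

$$\operatorname{rank}\Theta_{I\cup\{u\},\,J\cup\{v\}}\le r.\tag{4}$$

For each $i\in I_a$, choose a vertex up to $v$ whose family contains both $i$ and its partner in (P3). These vertices are distinct by (P1), so they link $W$ and $I_a$. By Lemma 4, $(g_i)_{i\in I_a}$ is a basis of $\mathcal W$ for each $a=1,2,3$.

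Now suppose that a vertex $w$ as in the statement exists, and take $z$ from Lemma 5. Put $h_i=(g_i,z_i)\in\mathcal W\oplus\mathbb R$. By (3),
$$(\Theta-zz^\top)_{ij}=-\langle h_i,h_j\rangle\qquad\text{for distinct }i,j\in I_* ,$$
where the inner product is positive definite. Each $I_a$ gives $r$ independent vectors $h_i$. There are two cases.

- If those of $I_1$ and $I_2$ span the same subspace, take $I=I_1$ and $J=I_2$.
- Otherwise they together span $\mathcal W\oplus\mathbb R$, and we take $I=I_1\cup I_2$ and $J=I_3$.

In both cases, $(\Theta-zz^\top)_{IJ}$ has rank $r$. Lemma 5 then contradicts (4). ∎

*Proof of Theorem 2.* Let $u\prec v$ be measured variables outside $Z(\mathcal G)$ that are nonadjacent in $\mathcal G$. If they were adjacent in $\mathcal H$, the head $w\in\{u,v\}$ of that edge would contradict Lemma 6. This proves part 1. By symmetry, the skeletons in part 2 agree.

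Let $u\to w\leftarrow v$ be a v-structure of $\mathcal H$ on $X\setminus(Z(\mathcal G)\cup Z(\mathcal H))$, with $u\prec v$. Then $u$ and $v$ are nonadjacent in $\mathcal G$, and Lemma 6 gives $v\prec w$. Both edges therefore point to $w$ in $\mathcal G$. Exchanging the graphs completes the proof. ∎

### A.6. Reconstructing the Latent Variables

Primes denote objects belonging to $\mathcal H$. For $Y\subseteq X$, let $L(Y)=\{\ell:\mathrm{Mb}(\ell)\cap Y\ne\emptyset\}$. The next proof starts from the sparse plus low-rank decomposition of Chandrasekaran et al. (2012), without requiring it to be unique.

**Lemma 7.** *Let $\mathcal G,\mathcal H\in\mathbb G_0(n,d)$ have generic parameters with the same covariance matrix. There is a set $Y_0\subseteq X$ with $|X\setminus Y_0|\le4(d^2+d+1)n$ such that $(X,L(Y_0))$ and $(X,L'(Y_0))$ have a joint realization, sharing $X$, in which:*

1. *$\operatorname{span}L(Y_0)=\operatorname{span}L'(Y_0)$;*
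2. *from any subset of $Y_0$, one can delete at most $2(d+1)n$ elements to obtain a set $Y$ with $\operatorname{span}L(Y)=\operatorname{span}L'(Y)$.*

*Proof.* **Step 1: Comparing the sparse parts.** Let $Z_1$ consist of the at most $2nd$ measured parents of latent variables in either graph. The matrix
$$\Delta=K_{XX}-K'_{XX}=K_{XL}K_{LL}^{-1}K_{LX}-K'_{XL'}(K'_{L'L'})^{-1}K'_{L'X}$$
has rank at most $2n$. Each of its rows has at most $2d^2+1$ nonzero entries outside $Z_1$. Let $Z_0$ be the union of $Z_1$ and the supports of a row basis. Then $|Z_0|\le(4d^2+2d+2)n$. All columns of $\Delta$ outside $Z_0$ vanish, and by symmetry so do the rows.

**Step 2: Trimming.** Call $Y\subseteq X\setminus Z_0$ *regular* if both $K_{Y,L(Y)}$ and $K'_{Y,L'(Y)}$ have full column rank. We claim that any $Y\subseteq X\setminus Z_0$ becomes regular after at most $2(d+1)n$ deletions.

Suppose that $K_{Y,L(Y)}$ is rank deficient. Form a network with three layers: $L(Y)$, the families of measured variables, and $Y$. Its edges are given by membership. No other family meets $Y$. By Lemma 4 and Menger's theorem, fewer than $|L(Y)|$ nodes separate the outer layers.

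Let $W\ne\emptyset$ be the part of $L(Y)$ outside this separator. The separator has fewer than $|W|$ nodes in the other two layers. Hence the blankets of $W$ contain at most $(d+1)|W|$ elements of $Y$. Deleting these elements removes $W$ from $L(Y)$. Repeat this in either graph until $Y$ is regular. Each latent variable is charged at most once, which proves the claim.

Let $Y_0$ be obtained by trimming $X\setminus Z_0$. It satisfies the stated size bound.

**Step 3: Matching the latent variables.** Write $L_0=L(Y_0)$, and let $J$ be the precision matrix of $(X,L_0)$. The rows of $K$ indexed by $Y_0$ vanish on the other latent variables, so marginalization leaves these rows unchanged. Put $U=J_{XL_0}J_{L_0L_0}^{-1/2}$, so that $\Sigma^{-1}=J_{XX}-UU^\top$. Step 1 gives
$$U_{Y_0}U^\top=U'_{Y_0}U'^\top .$$

Both $U_{Y_0}$ and $U'_{Y_0}$ have full column rank. The columns of this identity indexed by $Y_0$ show that $U'_{Y_0}=U_{Y_0}Q$ for an orthogonal matrix $Q$. The full identity then gives $U'=UQ$.

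Given $X$, the vector $\zeta=J_{L_0L_0}^{1/2}L_0$ has law $N(-U^\top X,I)$, and likewise for $\zeta'$. We may therefore realize $\zeta'$ as $Q^\top\zeta$. This proves part 1.

For $i\in Y_0$, this realization gives
$$K_{iL_0}L_0=U_i\zeta=U'_i\zeta'=K'_{iL'_0}L'_0 .$$
As $i$ ranges over a regular $Y\subseteq Y_0$, the left side spans $\operatorname{span}L(Y)$ and the right side spans $\operatorname{span}L'(Y)$. Step 2 now gives part 2. ∎

### A.7. Proofs of Theorems 3 and 4 and Proposition 3

*Proof of Theorem 3.* Use the realization of Lemma 7, and let $\ell$ be separated. Then $\ell\in L(Y_0)$. For each other latent variable $k$ of $\mathcal G$, apply part 2 to $Y_0\setminus\mathrm{Mb}(k)$ to obtain $Y_k$. This set omits at most $(4d^2+6d+6)n\le\kappa$ elements of $X\setminus\mathrm{Mb}(k)$. Hence $\ell\in L(Y_k)$ and $k\notin L(Y_k)$.

The latent variables of each graph are linearly independent. Thus the intersection of $\operatorname{span}L(Y_0)$ and all the spaces $\operatorname{span}L(Y_k)$ is $\operatorname{span}\{\ell\}$. It is also an intersection of spans of latent variables of $\mathcal H$, so it is spanned by one of them, which we call $\pi\ell$. Linear independence makes $\pi$ injective. The claim about d-separations follows from faithfulness. ∎

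*Proof of Theorem 4.* Choose generic parameters with the same covariance matrix, and apply Lemma 7. Let $D$ consist of the elements of $Y_0$ that are not ancestors of latent variables in either graph. Let $B$ and $B'$ contain the coefficients of edges from latent to measured variables, with one row per measured variable.

For $v\in D$, regress $v$ on $\mathrm{Pa}_{\mathcal G}(v)\cap X$ and $L'(Y_0)$ in the model of $\mathcal H$. Let $\mu_v$ be the coefficient vector of $L'(Y_0)$. In $\mathcal G$, all latent parents of $v$ lie in $L(Y_0)$, and $E_v$ is independent of every latent variable. So the corresponding regression in $\mathcal G$ is the structural equation of $v$. By Lemma 7, $\operatorname{rank}(\mu_v)_{v\in Y}=\operatorname{rank}B_Y$ for all $Y\subseteq D$.

The vectors $\mu_v$ are rational functions of the parameters of $\mathcal H$, with no poles in the parameter space. Their rank is therefore maximal at generic parameters. Setting every edge out of a measured variable of $\mathcal H$ to zero gives $\mu_v=B'_v$. Hence $\operatorname{rank}B_Y\ge\operatorname{rank}B'_Y$, and equality follows by symmetry.

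Apply Lemma 2 on $D$ with $c=1$. For a rich set $Y$, these two ranks count the latent variables with a child in $Y$, so the hypothesis holds. Paired child sets differ in at most $4n$ elements of $D$. Adding $|X\setminus Y_0|$ gives at most $8(d+1)^2n$. ∎

*Proof of Proposition 3.* Rescaling each latent variable to have unit noise variance gives the upper bound.

For the lower bound, let $\theta$ be generic and have $p\ge|\mathcal G|+m$ coordinates. Lemma 1 gives a generic $\theta'$ with the same covariance matrix and with transcendence degree at least $p-\dim(\mathcal G)$ over $\mathbb Q(\theta)$.

Apply Lemma 7 with $\mathcal H=\mathcal G$. The covariance matrix of $(X,L'(Y_0))$ is a polynomial function of $\theta$ and of the at most $n^2$ entries of a change of basis. By regression, it rationally determines the equations of all $v\in Y_0$ under $\theta'$. Each other equation has at most $n+d+1$ parameters. Therefore
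$$p-\dim(\mathcal G)\le n^2+(4d^2+4d+5)\,n\,(n+d+1)\le\kappa(n+d+1).\qquad∎$$

### A.8. Proof of Proposition 4

*Part 1.* Let $\mathcal H$ consist of $n$ disjoint complete DAGs, each on $2\lceil d/2\rceil$ measured variables. To form $\mathcal G$, delete a perfect matching from each block and add one latent parent of the whole block. Then $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal H)$.

A block of $\mathcal G$ generates the matrices $\Sigma_0+aa^\top$, where $\Sigma_0$ comes from its measured subgraph and $a$ is arbitrary. Differentiate at $\Sigma_0=I$ and $a=(1,\dots,1)^\top$. Varying $\Sigma_0$ spans the directions of all entries outside the deleted matching. Among the deleted pairs, varying $a_i$ changes only the pair containing $i$. The Jacobian is therefore surjective, and the graphs are quasi equivalent.

For $d=1$, the blocks are $u\to v$ and $u\leftarrow\ell\to v$. Both generate all positive definite $2\times2$ matrices.

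*Part 2.* In $\mathcal H$, let $n$ mutually nonadjacent latent variables point to all measured variables. Choose disjoint sets $D_1,\dots,D_n\subseteq X$ of size $n-1$. In $\mathcal G$, let the latent DAG be complete and let $\mathrm{Ch}(\ell_j)=X\setminus D_j$.

The graph $\mathcal H$ generates all matrices $\Lambda\Lambda^\top+\Omega$ with $\Lambda\in\mathbb R^{m\times n}$ and $\Omega$ positive diagonal. Hence $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal H)$.

For generic $\Lambda$, let $\gamma_j$ span the kernel of $\Lambda_{D_j}$. The sets $D_j$ are disjoint, so $\Gamma=(\gamma_1,\dots,\gamma_n)$ is invertible. With loadings $\Lambda\Gamma$ and latent covariance matrix $\Gamma^{-1}\Gamma^{-\top}$, the graph $\mathcal G$ generates the same matrix. Thus the two distribution sets have the same closure. The remaining claims follow from $\mathrm{Mb}_{\mathcal G}(\ell_j)=\mathrm{Ch}_{\mathcal G}(\ell_j)=X\setminus D_j$. ∎
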